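# Framing RNN as a kernel method with a single integral inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fermanian, Marion, Vert, and Biau proved that the output of a residual recurrent neural network (RNN) with $T$ steps lies within $O(1/T)$ of an explicit element of the reproducing kernel Hilbert space of the signature kernel. We give a short, self-contained proof, with a weaker assumption and smaller constants. One integral inequality yields the continuous-time limit, the bound on its state, the discretization error, the bound on the signature, and the convergence of the signature expansion. We also verify the assumption of the theorem for feedforward RNN by a one-variable computation, which replaces the tensor calculus of the original article.

## 1 Introduction

A residual RNN is an Euler scheme for an ordinary differential equation (ODE) driven by the data. The solution of this equation can be expanded in the iterated integrals of the input, which form its signature. Fermanian et al. (2021), hereafter FMVB, combined these two facts in their main result, Theorem 1: up to a discretization error, the network is an element of a reproducing kernel Hilbert space (RKHS). Their generalization and stability guarantees are derived from this theorem.

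Their proof uses a well-posedness theorem for controlled differential equations (CDE), two applications of Grönwall's lemma, a recursion for the Euler error, a quoted bound on the signature, and a separate estimate of a Taylor remainder. Verifying the assumption of the theorem for feedforward networks takes eight further lemmas. Most of this apparatus can be removed.

**Contributions.** We prove the full theorem from one inequality (Lemma 1) and two observations.

1. The network and the ODE are fixed points of two integral maps, and Picard iteration converges for both from any starting path. Iterating the ODE map from zero constructs the solution and bounds it. Iterating the network map *from that solution* gives the discretization error.
2. The signature and the Taylor remainder are obtained by applying powers of the same operator, to a constant path and to a variable path respectively. One estimate therefore covers both.

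No CDE has to be solved, and neither Grönwall's lemma nor a uniqueness theorem is invoked. The feedforward case is handled by differentiating $(1-rs)^{-p}$ in the variable $s$.

**Related works.** The theorem and its framework are due to FMVB, who follow Kidger et al. (2020) in appending the input to the hidden state and use a signature kernel in the sense of Király and Oberhauser (2019). Our tools are classical, and our contribution is their arrangement.

The error bound for Picard iteration is that of Weissinger (1952); see also Teschl (2012, Chapter 2). Writing an Euler scheme as an integral equation with frozen time is customary for stochastic equations (Kloeden and Platen, 1992). Inserting the exact solution into a scheme is the usual consistency and stability argument (e.g., Faragó et al., 2012). The expansion by repeated use of the chain rule, which we share with FMVB, is the Chen–Fliess series (Chen, 1957; Fliess, 1981). Its convergence is studied by Sussmann (1983), Baudoin and Zhang (2012), and Beauchard et al. (2023). For feedforward networks we use Cauchy's method of majorants, applied to Lie series by Gröbner (1960); see Carrillo (2021) for another short treatment of Lie series.

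In machine learning, Bleistein and Guilloux (2023) bound discretization errors for neural CDE, and Hanson and Raginsky (2024) reuse the counting argument of FMVB. Jeong et al. (2026, Appendix A) prove convergence of the expansion, assuming that the trajectory exists and stays in a compact set. We know of no proof of the complete theorem other than the original one.

**Mathematical context.** Vectors and tensors carry the Euclidean norm, and $\|Z\|_\infty$ is the supremum norm of a path $Z$ on $[0,1]$. Fix $L\in(0,1)$. Let $\mathscr X$ be the set of continuous paths $X:[0,1]\to\mathbb R^d$ with $X_0=0$ and total variation $\|X\|_{TV;[0,1]}\le L$. In particular, $\|X\|_\infty\le L$. The network reads the samples $x_j=X_{j/T}$ of a path $X\in\mathscr X$.

**Recurrent neural networks.** Given $f:\mathbb R^e\times\mathbb R^d\to\mathbb R^e$ and a linear form $\psi$ on $\mathbb R^e$, the hidden states and outputs are

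$$h_0=0,\qquad h_j=h_{j-1}+\frac1T f(h_{j-1},x_j),\qquad z_j=\psi(h_j),\qquad 1\le j\le T. \tag{1}$$

The feedforward RNN has $f(y)=\sigma(Wy+b)$, where $y=(h,x)$ and the activation $\sigma$ acts coordinatewise.

**Overview.** Section 2 states the steps of the argument and the theorem. Section 3 treats feedforward networks, and Section 4 compares the two proofs. Appendix A recalls two facts of calculus and explains our reading of the original statements. Appendix B contains the proofs.

## 2 Embedding RNN in the signature RKHS

**Roadmap.** We apply the following lemma first with $\ell$ proportional to time (Proposition 1), then with $\ell$ measuring the length of the input (Proposition 2). The chain rule then gives Theorem 1.

**Lemma 1.** *Let $\ell,w_0,w_1,\dots$ be continuous nonnegative functions on $[0,1]$, with $\ell$ nondecreasing and $\ell_0=0$. If $w_{k+1}(t)\le\int_0^t w_k(s)\,d\ell_s$ for all $k$ and $t$, then*

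$$w_k(t)\le \|w_0\|_\infty\frac{\ell_t^k}{k!}.$$

### 2.1 From the ODE to the network

The first assumption of FMVB is the following.

$(A_1)$ The function $f$ is Lipschitz continuous in $h$ and in $x$. We denote by $K$ the larger of the two constants.

Set

$$M=\exp(K)\sup_{\|x\|\le L}\|f(0,x)\|,\qquad \mathscr B=\{(h,x):\|h\|\le M,\ \|x\|\le L\},\qquad \|f\|_\infty=\sup_{\mathscr B}\|f\|.$$

Our constant $c_0$ and the constant $c_1$ of FMVB are

$$c_0=K\exp(K)\big(L+\|f\|_\infty\big)\ \le\ c_1=K\exp(K)\big(L+\|f\|_\infty\exp(K)\big).$$

**Proposition 1.** *Assume $(A_1)$ and let $X\in\mathscr X$. The equation*

$$H_t=\int_0^t f(H_s,X_s)\,ds \tag{2}$$

*has a solution such that $\|H\|_\infty\le M$ and $\|H_{j/T}-h_j\|\le c_0/T$ for $1\le j\le T$.*

### 2.2 The signature as a power of an operator

Let $\bar d=d+1$ and $\bar X_t=(X_t,\frac{1-L}{2}t)\in\mathbb R^{\bar d}$. With the normalization of FMVB, the signature is $S_{[0,t]}(\bar X)=(\bar{\mathbb X}^k_t)_{k\ge0}$, where $\bar{\mathbb X}^0_t=1$ and

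$$\bar{\mathbb X}^k_t=k!\int_{0\le u_1<\dots<u_k\le t}d\bar X_{u_1}\otimes\dots\otimes d\bar X_{u_k}\in(\mathbb R^{\bar d})^{\otimes k}.$$

For a continuous path $\beta$ of tensors of order $k\ge1$, define a continuous path $\mathcal I\beta$ of tensors of order $k-1$ by integrating out the first index:

$$(\mathcal I\beta)_t^{(i_2,\dots,i_k)}=\sum_{i=1}^{\bar d}\int_0^t\beta_s^{(i,i_2,\dots,i_k)}\,d\bar X^i_s.$$

Thus $\mathcal I^k\beta$ is real-valued. For a constant tensor $\gamma$ of order $k$, the definition of the signature reads

$$k!\,(\mathcal I^k\gamma)_t=\langle\gamma,\bar{\mathbb X}^k_t\rangle. \tag{3}$$

**Proposition 2.** *Let $X\in\mathscr X$ and $\rho=(1+L)/2<1$. Every continuous path $\beta$ of tensors of order $k$ satisfies*

$$\|\mathcal I^k\beta\|_\infty\le\frac{\rho^k}{k!}\|\beta\|_\infty.$$

*In particular, $\|\bar{\mathbb X}^k_t\|\le\rho^k$ for all $t\in[0,1]$.*

**The signature kernel.** Let $\mathscr T$ be the Hilbert direct sum of the spaces $(\mathbb R^{\bar d})^{\otimes k}$, $k\ge0$. By Proposition 2, $S_{[0,t]}(\bar X)$ belongs to $\mathscr T$ and has norm at most $\sum_k\rho^k=2/(1-L)$. The RKHS $\mathscr H$ of the kernel $\langle S_{[0,1]}(\bar X),S_{[0,1]}(\bar X')\rangle_{\mathscr T}$ consists of the functions

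$$\xi_\alpha(X)=\langle\alpha,S_{[0,1]}(\bar X)\rangle_{\mathscr T},\qquad\alpha\in\mathscr T.$$

The norm of such a function is the least norm of a coefficient representing it, so $\|\xi_\alpha\|_{\mathscr H}\le\|\alpha\|_{\mathscr T}$.

### 2.3 From the chain rule to the embedding

Let $v_1,\dots,v_d$ be the canonical basis of $\mathbb R^d$. On $\mathbb R^e\times\mathbb R^d$, consider the vector fields

$$F^i(h,x)=(0,v_i)\quad(1\le i\le d),\qquad F^{\bar d}(h,x)=\Big(\frac{2}{1-L}f(h,x),\,0\Big).$$

For smooth fields, write $(F\star G)(y)=DG(y)F(y)$. Longer products are evaluated from right to left. For $k\ge1$, let

$$\Lambda_k=\sup_{y\in\mathscr B}\ \max_{1\le i_1,\dots,i_k\le\bar d}\|F^{i_1}\star\dots\star F^{i_k}(y)\|.$$

FMVB take this supremum over a ball containing $\mathscr B$ (see Appendix A.2), so our $\Lambda_k$ is at most theirs. Their second assumption is:

$(A_2)$ The function $f$ is smooth and $\sum_{k\ge1}\big(\bar d^{\,k}\Lambda_k/k!\big)^2<\infty$.

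We only need the following consequence of it:

$(A_2')$ The function $f$ is smooth and $\sum_{k\ge1}\bar d^{\,k}\big(\Lambda_k/k!\big)^2<\infty$.

**Theorem 1.** *Assume $(A_1)$ and $(A_2')$. With $\mathrm{Proj}(h,x)=h$, define $\alpha=(\alpha_k)_{k\ge0}$ by $\alpha_0=0$ and*

$$\alpha_k^{(i_1,\dots,i_k)}=\frac1{k!}\,\psi\circ\mathrm{Proj}\big(F^{i_1}\star\dots\star F^{i_k}(0)\big).$$

*Then $\alpha\in\mathscr T$, with*

$$\|\alpha\|_{\mathscr T}^2\le\|\psi\|_{\rm op}^2\sum_{k\ge1}\bar d^{\,k}\Big(\frac{\Lambda_k}{k!}\Big)^2. \tag{4}$$

*Moreover, for all $X\in\mathscr X$ and $1\le j\le T$,*

$$\big|z_j-\langle\alpha,S_{[0,j/T]}(\bar X)\rangle_{\mathscr T}\big|\le\|\psi\|_{\rm op}\frac{c_0}{T}. \tag{5}$$

*In particular, $\xi_\alpha\in\mathscr H$ and $|z_T-\xi_\alpha(X)|\le\|\psi\|_{\rm op}\,c_0/T$.*

Since $c_0\le c_1$ and $\bar d^{\,k}\le\bar d^{\,2k}$, this contains Theorem 1 of FMVB, with the same coefficients $\alpha$. Applied to each coordinate of a vector output, (5) also gives the sequence-to-sequence embedding used in their Section 3.

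## 3 Feedforward networks

Theorem 1 does not depend on this section. We include it because the verification of $(A_2)$, Proposition 5 of FMVB, is the most technical part of their article.

**Proposition 3.** *Let $f(y)=\sigma(Wy+b)$, with $\sigma$ smooth and Lipschitz continuous. If $\sigma$ is the identity, then $(A_2)$ holds. In general, suppose that for some $a>0$,*

$$\sup_{y\in\mathscr B}\|\sigma^{(n)}(Wy+b)\|\le a^{n+1}n!\qquad\text{for all }n\ge0. \tag{6}$$

*Let $A=\max\big(1,\frac{2a}{1-L}\big)$ and $r=a\|W\|_{\rm op}$. Then, for $k\ge1$,*

$$\Lambda_k\le(2k-3)!!\,A^kr^{k-1}\le A\,(2Ar)^{k-1}(k-1)!, \tag{7}$$

*where $(2k-3)!!=1\cdot3\cdots(2k-3)$ and $(-1)!!=1$. Hence $(A_2)$ holds if $2\bar dAr\le1$, and $(A_2')$ holds if $2\sqrt{\bar d}\,Ar\le1$.*

Condition (6) is that of FMVB. By Cauchy's estimates, it holds for the logistic and hyperbolic tangent activations with an $a$ depending only on $e$. For $a\ge(1-L)/2$, our sufficient condition for $(A_2)$ is

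$$\|W\|_{\rm op}\le\frac{1-L}{4a^2(d+1)}.$$

It is implied by their Frobenius norm condition $\|W\|_F<(1-L)/(8a^2d)$. Their statement also needs a lower bound on $a$, as shown in Appendix A.2.

## 4 Discussion and conclusion

**Comparison of the proofs.** The table lists what each step requires.

| Step | FMVB | This article |
|---|---|---|
| Existence of $H$ | Local contraction for CDE, concatenation, reduction of the ODE to a CDE | Inequality (9) with $Z=0$ |
| Bounds on $H$ | Grönwall's lemma, twice | The same substitution |
| Discretization error | Recursion over the time steps | Inequality (9) with $Z=H$ |
| Controlled equation | Solved, then identified with $(H,X)$ | An identity for $(H,X)$ |
| Norm of the signature | Quoted estimate | Proposition 2 |
| Taylor remainder | Separate estimate on a simplex | Proposition 2 |
| Feedforward networks | Eight lemmas and Stirling's formula | One majorant series |

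**Size of the weights.** For $a\ge(1-L)/2$, Theorem 1 applies as soon as $\|W\|_{\rm op}\le(1-L)/(4a^2\sqrt{d+1})$. The admissible radius thus decays like $d^{-1/2}$ rather than $d^{-1}$. A smallness condition remains, and like FMVB we do not verify the assumptions for gated architectures.

**Conclusion.** The factorial decay of repeated integrals accounts both for the passage from the network to the ODE and for the passage from the ODE to the signature. Together with the chain rule, it is enough to prove the RKHS embedding.

---

# Supplementary material

## A Mathematical details

### A.1 Paths of bounded variation

Integrals against paths are Riemann–Stieltjes integrals. We use two textbook facts about a continuous path $Y$ of bounded variation. First, its total variation is additive over adjacent intervals, and $t\mapsto\|Y\|_{TV;[0,t]}$ is continuous (Friz and Victoir, 2010, Chapter 1). Second, every $\mathscr C^1$ function $g$ satisfies the chain rule

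$$g(Y_t)=g(Y_0)+\int_0^tDg(Y_s)\,dY_s. \tag{8}$$

To see (8), sum $g(Y_v)-g(Y_u)=Dg(Y_u)(Y_v-Y_u)+o(\|Y_v-Y_u\|)$ over a partition. The error term is uniform as the mesh tends to zero, so the errors add up to $o(1)\|Y\|_{TV;[0,t]}$.

### A.2 Reading the original statements

These remarks are not used in the proofs.

**The domain of $\Lambda_k$.** In their Section 2.3, FMVB drop the bars from augmented quantities, so their $d$ in $(A_2)$ and Theorem 1 is our $\bar d$. Likewise, the radius written $M$ in their definition of $\Lambda_k$ must be read as the radius $\bar M=M+L$ of their Appendix B.5. That ball contains $\mathscr B$.

With the smaller radius the theorem would be false. Take $d=e=1$, $\psi(h)=h$, and $f(h,x)=\eta\chi(x)$, where $\chi\ge0$ is a nonzero smooth function supported in $(L/2,L)$. For small $\eta>0$ we have $M<L/2$, so all products of two or more fields vanish on the ball of radius $M$, and $\alpha=0$. Yet for $X_t=Lt$, the output $z_T$ tends to $\eta\int_0^1\chi(Lt)\,dt>0$.

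**The constant $A$.** Proposition 5 of FMVB bounds $\Lambda_k$ with the prefactor $\sqrt2a$, where (7) has $A$. A correction is needed: for $e=1$ and $\sigma\equiv a$, one has $\Lambda_1=A>\sqrt2a$.

Their condition on $W$ also requires that $a$ not be too small. Take $d=e=1$, $b=0$, $W=(0,1/a)$, and $\sigma(u)=a\operatorname{Re}(1-\mathrm iau)^{-1}$. Then (6) holds, and so does their condition on $W$ when $a$ is small. But $f(h,x)=a/(1+x^2)$, so $\Lambda_{n+1}\ge2a\,n!$ for even $n$, and $(A_2)$ fails. Neither point affects their Theorem 1.

## B Proofs

### B.1 Proof of Lemma 1

Use induction on $k$ and the identity $\int_0^t\ell_s^k\,d\ell_s=\ell_t^{k+1}/(k+1)$, which is a case of (8). ∎

### B.2 Proof of Proposition 1

For $s\in(\frac{j-1}T,\frac jT]$, let $s^-=\frac{j-1}T$ and $s^+=\frac jT$. On continuous paths $Z:[0,1]\to\mathbb R^e$, define

$$\Phi(Z)_t=\int_0^tf(Z_s,X_s)\,ds,\qquad\Phi_T(Z)_t=\int_0^tf(Z_{s^-},X_{s^+})\,ds.$$

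A fixed point of $\Phi$ solves (2). A fixed point of $\Phi_T$ obeys recursion (1) on the grid, and hence equals $h_j$ at time $j/T$.

Let $\Psi$ be either map, let $Z$ be any continuous path, and put

$$w_k(t)=\sup_{s\le t}\|\Psi^{k+1}(Z)_s-\Psi^k(Z)_s\|.$$

By $(A_1)$ and $s^-\le s$, we have $w_{k+1}(t)\le K\int_0^tw_k(s)\,ds$. Lemma 1 with $\ell_t=Kt$ gives $\sum_kw_k(1)\le\exp(K)\,w_0(1)$, so the iterates converge uniformly. As $\Psi$ is $K$-Lipschitz for the supremum norm, their limit $Z^*$ is a fixed point, and

$$\|Z^*-Z\|_\infty\le\exp(K)\,\|\Psi(Z)-Z\|_\infty. \tag{9}$$

*Take $\Psi=\Phi$ and $Z=0$.* We obtain a solution $H$ of (2) with $\|H\|_\infty\le M$. Thus $(H_t,X_t)\in\mathscr B$ for all $t$, and by (2), $H$ is $\|f\|_\infty$-Lipschitz.

*Take $\Psi=\Phi_T$ and $Z=H$.* Since $H=\Phi(H)$,

$$\|\Phi_T(H)-H\|_\infty\le K\int_0^1\big(\|H_{s^-}-H_s\|+\|X_{s^+}-X_s\|\big)\,ds\le\frac KT\big(\|f\|_\infty+L\big).$$

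Here we bounded $\|X_{s^+}-X_s\|$ by the variation of $X$ on the grid interval containing $s$, and these variations sum to at most $L$. Now (9) at time $j/T$ gives $\|h_j-H_{j/T}\|\le c_0/T$. ∎

### B.3 Proof of Proposition 2

Let $\ell_t=\|X\|_{TV;[0,t]}+\frac{1-L}2t$. Then $\ell_1\le\rho$, and $\|\bar X_t-\bar X_s\|\le\ell_t-\ell_s$ for $s\le t$. The Cauchy–Schwarz inequality, applied to each term of a Riemann sum, gives

$$\|(\mathcal I\beta)_t\|\le\int_0^t\|\beta_s\|\,d\ell_s$$

for tensors of any positive order. The first claim is therefore Lemma 1, with $w_m(t)=\|(\mathcal I^m\beta)_t\|$ for $m\le k$ and $w_m=0$ for $m>k$. For the second, fix $t$ and take $\gamma=\bar{\mathbb X}^k_t$ in (3) to get $\|\gamma\|^2\le\rho^k\|\gamma\|$. ∎

### B.4 Proof of Theorem 1

Let $g_0=\psi\circ\mathrm{Proj}$. For $k\ge1$, let $g_k(y)$ be the tensor with entries $g_0\big(F^{i_1}\star\dots\star F^{i_k}(y)\big)$. Then $g_k(0)=k!\,\alpha_k$ for all $k\ge0$. Since $g_k$ has $\bar d^{\,k}$ entries,

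$$\frac1{k!}\sup_{\mathscr B}\|g_k\|\le\varepsilon_k:=\|\psi\|_{\rm op}\,\bar d^{\,k/2}\frac{\Lambda_k}{k!},\qquad k\ge1.$$

By $(A_2')$, $\sum_k\varepsilon_k^2<\infty$. This proves (4) and shows that $\varepsilon_k\to0$.

Let $Y=(H,X)$, with $H$ from Proposition 1. This path starts at $0$, stays in $\mathscr B$, and is continuous with bounded variation. By (2) and the definition of the fields, $dY_t=\sum_iF^i(Y_t)\,d\bar X^i_t$. As $g_0$ is linear, $Dg_k^{(i_1,\dots,i_k)}F^i=g_{k+1}^{(i,i_1,\dots,i_k)}$. The chain rule (8) thus becomes the identity of paths

$$g_k(Y)=k!\,\alpha_k+\mathcal I\,g_{k+1}(Y),\qquad k\ge0.$$

Using it successively for $k=0,\dots,N-1$, and then (3), we get

$$\psi(H_t)=g_0(Y_t)=\sum_{k=0}^{N-1}\langle\alpha_k,\bar{\mathbb X}^k_t\rangle+\big(\mathcal I^Ng_N(Y)\big)_t.$$

By Proposition 2, the last term is at most $\rho^N\varepsilon_N$ in absolute value, and so tends to zero. Hence $\psi(H_t)=\langle\alpha,S_{[0,t]}(\bar X)\rangle_{\mathscr T}$ for every $t$. Proposition 1 gives $|z_j-\psi(H_{j/T})|\le\|\psi\|_{\rm op}\,c_0/T$, which is (5). ∎

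### B.5 Proof of Proposition 3

**Linear case.** The Jacobians $DF^i$ are constant, so $F^{i_1}\star\dots\star F^{i_k}=DF^{i_k}\cdots DF^{i_2}F^{i_1}$. Hence $\Lambda_k$ grows at most geometrically, and $(A_2)$ holds.

**General case.** Fix $y\in\mathscr B$. To a smooth field $G$, attach the formal power series

$$\widehat G(s)=\sum_{n\ge0}\|D^nG(y)\|_{\rm op}\frac{s^n}{n!},$$

where $\|\cdot\|_{\rm op}$ is the norm of an $n$-linear map. Write $\ll$ for coefficientwise inequality. Among series with nonnegative coefficients, it is preserved by products and by differentiation. Leibniz's rule gives

$$\|D^n(F\star G)\|_{\rm op}\le\sum_{m=0}^n\binom nm\|D^{n-m}F\|_{\rm op}\|D^{m+1}G\|_{\rm op},$$

that is,

$$\widehat{F\star G}\ll\widehat F\cdot\frac{d}{ds}\widehat G. \tag{10}$$

The vector $D^nf(y)[u_1,\dots,u_n]$ is the coordinatewise product of $\sigma^{(n)}(Wy+b),Wu_1,\dots,Wu_n$. The Euclidean norm is submultiplicative for this product, so (6) gives $\|D^nf(y)\|_{\rm op}\le a\,r^nn!$. The fields $F^1,\dots,F^d$ are constant unit vectors. Therefore $\widehat{F^i}\ll A/(1-rs)$ for every $i\le\bar d$. Since

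$$\frac{A}{1-rs}\cdot\frac d{ds}(1-rs)^{-(2k-1)}=(2k-1)Ar\,(1-rs)^{-(2k+1)},$$

induction on $k$ with (10) shows that every product $G=F^{i_1}\star\dots\star F^{i_k}$ satisfies

$$\widehat G\ll(2k-3)!!\,A^kr^{k-1}(1-rs)^{-(2k-1)}.$$

Comparing constant terms and using $(2k-3)!!\le2^{k-1}(k-1)!$ yields (7). Finally, $\Lambda_k/k!\le A(2Ar)^{k-1}/k$, so under the stated conditions the series in $(A_2)$ and $(A_2')$ are dominated by multiples of $\sum_kk^{-2}$. ∎
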